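# A SHORT PROOF FOR THE HIGH-DIMENSIONAL NEWEY–POWELL TEST VIA GAUSSIAN RESAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the theorem of Zhou and Zou (2023) on the limiting distribution and power of the high-dimensional Newey–Powell test. It includes a proof of the joint state evolution of several Approximate Message Passing (AMP) recursions, on which that theorem rests. The design is resampled along one direction at a time, and orthogonalization takes place only in the limit. No Gram matrix is inverted, and singular covariances need no separate treatment. Convergence is almost sure, under the original moment conditions. We also show how the power formula must be modified when the heteroscedastic response itself drives the algorithm.

## 1. Introduction

Heteroscedasticity makes the slope of an expectile regression vary with the expectile level. Newey and Powell (1987) turned this into a test for the model
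$$Y=X\beta_0+(1+X\gamma_0)\varepsilon. \tag{1.1}$$
Zhou and Zou (2023) carried the test over to the regime $n/p\to\delta\in(0,1]$ by contrasting two AMP estimators. Their Theorem 2 gives the limiting power. Almost all of its difficulty lies in their Lemma 1 and Theorem 1, which describe several AMP recursions sharing one design. We prove all three results without using any theorem about AMP.

The original proof assumes the main lemma of Bayati and Montanari (2011) for each recursion, and then repeats its four-step induction for pairs. That induction goes back to Bolthausen (2014). It conditions the design on all previous matrix–vector products and controls the resulting inverse Gram matrices. Javanmard and Montanari (2013) extended it to matrix-valued iterates; see Feng et al. (2022) for a review. Singular covariances are usually reached by an additional perturbation argument (Berthier et al., 2020; Fan, 2022). They cannot be ignored here, because under the null hypothesis both recursions start from the same vector.

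A second line of work replaces conditioning by explicit couplings (Lu, 2021; Li and Wei, 2022; Reeves, 2025; Chen et al., 2026). The simplest proof known to us, and the closest to ours, is that of Reeves (2025). It orthogonalizes the vectors of a Gaussian comparison process at finite $n$ and extracts independent Gaussian vectors with the help of a second symmetric matrix. It then bounds the error caused by the difference between the sample and population Gram matrices. The bounds are non-asymptotic and allow non-separable functions, but they assume a positive definite covariance.

Three ideas below are borrowed. From Reeves (2025) we take the plan of following the comparison process and returning to the algorithm by Lipschitz stability. The decomposition of a Gaussian matrix along one direction is the first step of Lu (2021). The description of the limit as a Gaussian isometry plus its adjoint is familiar from tensor programs (Yang, 2020; Yang and Littwin, 2023).

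Our simplification is to restore the full Gaussian law of the design after each product, by resampling the one direction just used. This is valid for any direction, so nothing has to be orthogonal at finite $n$. Gram–Schmidt is applied only to the limiting random variables, where its coefficients are constants and a dependent variable is skipped. This removes the conditional law given several products, the perturbation analysis of sample Gram matrices, and the argument for singular covariances. Appendices B.1–B.3 contain the proof of the power theorem. They use only a law of large numbers, the norm bound for a Gaussian matrix, and Stein's identity.

Section 2 describes the model. Section 3 states the joint state evolution, and Section 4 states the power theorem. Section 5 treats the heteroscedastic response, and Section 6 concludes. Appendices A, B and C contain comments on the assumptions, the proofs, and auxiliary facts.

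## 2. Heteroscedastic regression model

Let $\mathbf X\in\mathbb R^{n\times p}$ be the design and $\boldsymbol\varepsilon\in\mathbb R^n$ the error vector. Limits are taken as $p\to\infty$ with $n/p\to\delta$. Fix $\kappa\ge2$ and put $\nu=2\kappa-2$.

**(A1)** The entries of $\mathbf X$ are i.i.d. $N(0,1/n)$ and independent of $(\boldsymbol\varepsilon,\beta_0,\gamma_0)$.

**(A2)** Almost surely, the empirical laws of $(\varepsilon_i)_{i\le n}$ and $(\beta_{0,j},\gamma_{0,j})_{j\le p}$ converge weakly, with second moments, to the laws of $\varepsilon$ and $(B_0,\Gamma_0)$. Their absolute moments of order $\nu$ stay bounded.

### 2.1 Expectile scores

Fix levels $\tau_1,\dots,\tau_K\in(0,1)$ and let $u_k$ be the $\tau_k$-expectile of $\varepsilon$. Put $\beta_k=\beta_0+u_k\gamma_0$ and $B_k=B_0+u_k\Gamma_0$. For a sparsity parameter $\omega\in(0,\delta)$ and $b>0$, the rescaled effective score is
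$$G_k(z;b)=\frac\delta\omega\,(z-u_k)\times
\begin{cases}\dfrac{2b(1-\tau_k)}{1+2b(1-\tau_k)},&z\le u_k,\\[2ex]
\dfrac{2b\tau_k}{1+2b\tau_k},&z>u_k.\end{cases} \tag{2.1}$$

In the theory of Zhou and Zou (2023, Section 3.3), the $k$th recursion has coefficient vector $\beta_k$ and noise $\boldsymbol\varepsilon$. Equivalently, its response is
$$\mathbf Y_k=\mathbf X\beta_k+\boldsymbol\varepsilon. \tag{2.2}$$
Sections 3 and 4 use this setting. It agrees with (1.1) when $\gamma_0=0$, and Section 5 explains the difference otherwise.

## 3. Approximate message passing at several expectile levels

### 3.1 The algorithm

Let $\eta(x;\theta)=\operatorname{sgn}(x)(|x|-\theta)_+$. Functions act on vectors componentwise. Starting from $\widehat\beta_{k,0}=0$, the algorithm computes
$$\begin{aligned}
z_{k,t}&=\mathbf Y_k-\mathbf X\widehat\beta_{k,t}+n^{-1}\|\widehat\beta_{k,t}\|_0\,G_k(z_{k,t-1};b_{k,t-1}),\\
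\widetilde\beta_{k,t}&=\widehat\beta_{k,t}+\mathbf X^\top G_k(z_{k,t};b_{k,t}),\qquad
\widehat\beta_{k,t+1}=\eta(\widetilde\beta_{k,t};\theta_{k,t}).
\end{aligned} \tag{3.1}$$
The correction term is absent at $t=0$, and $b_{k,t}$ is chosen so that $n^{-1}\sum_iG_k'(z_{k,t,i};b_{k,t})=1$.

Substitute $q_{k,t}=\widehat\beta_{k,t}-\beta_k$, $d_{k,t}=\boldsymbol\varepsilon-z_{k,t}$, $m_{k,t}=-G_k(z_{k,t};b_{k,t})$ and $h_{k,t+1}=\beta_k-\widetilde\beta_{k,t}$. Then (3.1) is an instance of the general recursion
$$\begin{aligned}
d_{k,t}&=\mathbf Xq_{k,t}-\lambda_{k,t}m_{k,t-1},&m_{k,t}&=f_{k,t}(d_{k,t},\boldsymbol\varepsilon),\\
h_{k,t+1}&=\mathbf X^\top m_{k,t}-\xi_{k,t}q_{k,t},&q_{k,t+1}&=\tilde f_{k,t}(h_{k,t+1},\beta_k),
\end{aligned} \tag{3.2}$$
where $m_{k,-1}=0$ and
$$\xi_{k,t}=\frac1n\sum_{i=1}^n\partial_1f_{k,t}(d_{k,t,i},\varepsilon_i),\qquad
\lambda_{k,t+1}=\frac1n\sum_{j=1}^p\partial_1\tilde f_{k,t}(h_{k,t+1,j},\beta_{k,j}).$$
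For (3.1), the update functions are $f_{k,t}(y,w)=-G_k(w-y;b_{k,t})$ and $\tilde f_{k,t}(y,w)=\eta(w-y;\theta_{k,t})-w$, and $q_{k,0}=-\beta_k$. We allow any choice satisfying the following condition.

**(A3)** The initial vectors $q_{k,0}$ satisfy (A1) and (A2) jointly with $(\beta_0,\gamma_0)$. Each update function has the form $\phi(y,w;a)$, where the finite-dimensional tuning parameter $a$ converges almost surely to a constant $\bar a$. For $a,a'$ in a closed ball around $\bar a$, the function is Lipschitz in $(y,w)$ uniformly in $a$, and
$$|\phi(y,w;a)-\phi(y,w;a')|\le C\|a-a'\|(1+|y|+|w|).$$
The derivative $\partial_1\phi$ is bounded and, for each $w$, continuous at $(y,w,\bar a)$ for almost every $y$.

For (3.1), this asks only that the tuning parameters converge, with a positive limit for $b_{k,t}$; see Appendix A. In limiting expressions, tuning parameters take their limiting values and are suppressed.

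### 3.2 State evolution

Let $Q_{k,0}$ be the limiting variable of $q_{k,0}$. State evolution consists of two centered Gaussian families. The family $(D_{k,t})$ is independent of $\varepsilon$, and the family $(H_{k,t+1})$ is independent of $(B_0,\Gamma_0,Q_{1,0},\dots,Q_{K,0})$. Their laws are determined recursively by
$$M_{k,t}=f_{k,t}(D_{k,t},\varepsilon),\qquad Q_{k,t+1}=\tilde f_{k,t}(H_{k,t+1},B_k), \tag{3.3}$$
$$\mathbb E[D_{k,t}D_{k',t'}]=\delta^{-1}\mathbb E[Q_{k,t}Q_{k',t'}],\qquad
\mathbb E[H_{k,t+1}H_{k',t'+1}]=\mathbb E[M_{k,t}M_{k',t'}]. \tag{3.4}$$
These covariance matrices may be singular. The variances of $D_{k,t}$ and $H_{k,t+1}$ are the parameters $\bar\sigma^2_{k,(t)}$ and $\bar\zeta^2_{k,(t)}$ of Zhou and Zou.

### 3.3 Joint asymptotics of the estimators

**Theorem 1.** *Assume (A1)–(A3) and fix $t$. For every continuous $\psi$ with $|\psi(x)|\le C(1+\|x\|^\kappa)$, almost surely,*
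$$\frac1p\sum_{j=1}^p\psi\big((h_{k,s+1,j})_{k\le K,s\le t},\beta_{0,j},\gamma_{0,j}\big)\to\mathbb E\,\psi\big((H_{k,s+1})_{k\le K,s\le t},B_0,\Gamma_0\big),$$
$$\frac1n\sum_{i=1}^n\psi\big((d_{k,s,i})_{k\le K,s\le t},\varepsilon_i\big)\to\mathbb E\,\psi\big((D_{k,s})_{k\le K,s\le t},\varepsilon\big).$$
*Moreover, for all $k,k',t,t'$, almost surely,*
$$\lim\frac1n\,m_{k,t}^\top m_{k',t'}=\lim\frac1p\,h_{k,t+1}^\top h_{k',t'+1}=\mathbb E[M_{k,t}M_{k',t'}]. \tag{3.5}$$

**Remark 1.** A product of two pseudo-Lipschitz functions whose orders sum to $\kappa$ is an admissible $\psi$. Hence Theorem 1 contains Lemmas 1 and 2 of Zhou and Zou (2023). Equation (3.5) gives their Theorem 1, with almost sure consistency of the covariance estimator.

## 4. The heteroscedasticity test

Take $K=2$ in (3.1) and stop the two recursions at iterations $t_1$ and $t_2$. Put $\Delta=(1,-1)$ and
$$\widehat\Sigma_{kk'}=\frac1n\,m_{k,t_k}^\top m_{k',t_{k'}},\qquad\Sigma_{kk'}=\mathbb E[M_{k,t_k}M_{k',t_{k'}}].$$
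The statistic for the hypothesis $\gamma_{0,j}=0$, and the associated shift, are
$$T_j=\frac{\widetilde\beta_{1,t_1,j}-\widetilde\beta_{2,t_2,j}}{\sqrt{\Delta\widehat\Sigma\Delta^\top}},\qquad
\mu=\frac{u_1-u_2}{\sqrt{\Delta\Sigma\Delta^\top}}.$$
As in the original statement, these definitions require $\Delta\Sigma\Delta^\top>0$. The level-$\alpha$ test rejects when $|T_j|>\Phi^{-1}(1-\alpha/2)$.

**Theorem 2** (Zhou and Zou, 2023, Theorem 2). *Assume (A1)–(A3). Almost surely, the empirical law of $(\gamma_{0,j},T_j)_{j\le p}$ converges weakly to the law of $(\Gamma_0,\mu\Gamma_0+Z)$, where $Z\sim N(0,1)$ is independent of $\Gamma_0$. In particular, almost surely,*
$$\begin{aligned}
&\frac1p\sum_{j=1}^pI\{|T_j|>\Phi^{-1}(1-\alpha/2)\}\\
&\qquad\to\mathbb E\Big[1-\Phi\big(\Phi^{-1}(1-\alpha/2)-\mu\Gamma_0\big)+\Phi\big(\Phi^{-1}(\alpha/2)-\mu\Gamma_0\big)\Big].
\end{aligned} \tag{4.1}$$
*If the proportion of indices with $\gamma_{0,j}=0$ tends to $P(\Gamma_0=0)>0$, then the proportion rejected among them tends to $\alpha$ almost surely. The same statements hold with $\Sigma$ in place of $\widehat\Sigma$ in $T_j$.*

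The theorem holds simultaneously for all $(t_1,t_2)$. Therefore the difference between the two sides of (4.1) also tends to zero under any data-dependent stopping rule with a fixed maximum number of iterations, such as the rule of Zhou and Zou. If $\Delta\Sigma\Delta^\top$ has a positive limit as $t_1,t_2\to\infty$, the right side of (4.1) passes to that limit by dominated convergence.

## 5. AMP with the heteroscedastic response

Suppose now that both recursions in (3.1) receive the response of model (1.1),
$$\mathbf Y=\mathbf X\beta_0+(1+\mathbf X\gamma_0)\circ\boldsymbol\varepsilon, \tag{5.1}$$
where $\circ$ is the componentwise product. Adjoin to the family $(D_{k,t})$ a centered, jointly Gaussian variable $S$, the enlarged family being independent of $\varepsilon$, with
$$\mathbb ES^2=\delta^{-1}\mathbb E\Gamma_0^2,\qquad\mathbb E[SD_{k,t}]=\delta^{-1}\mathbb E[\Gamma_0Q_{k,t}].$$
Keep (3.4), start from $Q_{k,0}=-B_0$, and replace (3.3) by
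$$\begin{gathered}
R_{k,t}=\varepsilon(1+S)-D_{k,t},\qquad M_{k,t}=-G_k(R_{k,t}),\qquad\bar u_{k,t}=\mathbb E[\varepsilon G_k'(R_{k,t})],\\
\widetilde B_{k,t}=B_0+\bar u_{k,t}\Gamma_0-H_{k,t+1},\qquad Q_{k,t+1}=\eta(\widetilde B_{k,t})-B_0.
\end{gathered} \tag{5.2}$$

**Proposition 1.** *Assume (A1) and (A2) with $\kappa>2$, and that the tuning parameters converge as in (A3). Suppose $P(\Gamma_0\ne0)>0$ and $P(\varepsilon=u_k)=0$ for $k=1,2$. For the response (5.1), Theorem 2 holds with $\Sigma$ computed from (5.2) and with $\bar u_{k,t_k}$ replacing $u_k$ in $\mu$.*

The coefficient $\bar u_{k,t}$ is the analogue of the centre displacement found by Zhou, Venkataramanan and Zou (2026) for Huber regression with $\delta>1$.

The replacement is necessary. Let $\varepsilon=\pm1$ with equal probabilities, so that $u_k=2\tau_k-1$. The two numbers $e_\pm=\mathbb E[G_k'(R_{k,t})\mid\varepsilon=\pm1]$ lie between the two slopes in (2.1). Their average is one, by the choice of $b_{k,t}$. Hence
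$$|\bar u_{k,t}|=\frac{|e_+-e_-|}{e_++e_-}\le\frac{|u_k|}{1+4b_{k,t}\tau_k(1-\tau_k)}.$$
The right side of (4.1) increases strictly with $|\mu|$. For $\tau_1<1/2<\tau_2$, it therefore strictly overstates the limiting rejection rate under (5.1) if $u_1-u_2$ is kept in $\mu$. Thus Theorem 2 must be read in the setting (2.2), in which it was derived.

## 6. Concluding remarks

In the limit, a Gaussian design acts as $J+J^*$. The map $J$ gives the Gaussian part of each product and the covariance rule (3.4). By Stein's identity, $J^*$ gives exactly the correction that AMP subtracts. Running several recursions only lengthens the list of vectors being multiplied.

The argument lets $p\to\infty$ before the number of iterations grows, and it gives no rate. For finite-sample bounds, the couplings cited in Section 1 remain the appropriate tools.

# Appendix

## A. Assumptions

Conditions (A1) and (A2) follow from Assumptions (A1)–(A5) of Zhou and Zou (2023). We read the convergence of $\beta_0$, $\gamma_0$ and the initial vectors jointly, as is needed to define $B_0+u_k\Gamma_0$ and the covariances (3.4). Their limit formulas treat $b_{k,t}$ and $\theta_{k,t}$ as constants, which (A3) includes.

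The functions $G_k$ and $\eta$ are piecewise linear, with slopes and break points that are locally Lipschitz in the parameters. They therefore satisfy (A3). Consistent estimates of $u_k$ and $\omega$ in (2.1) may be counted among the tuning parameters.

Convergence of the usual data-driven choices follows by induction, since Theorem 1 for a given iterate involves only parameters chosen before it. The threshold $\theta_{k,t}$ is a fixed multiple of $n^{-1/2}\|m_{k,t}\|_2$, which converges by (3.5). The equation for $b_{k,t}$ is strictly monotone in $b$, and its unique positive root depends continuously on $n^{-1}\#\{i:z_{k,t,i}\le u_k\}$. This proportion converges if $\varepsilon-D_{k,t}$ has no atom at $u_k$. That holds whenever $\mathbb ED_{k,t}^2>0$ or $P(\varepsilon=u_k)=0$.

## B. Proofs

### B.1 Resampling the design

Condition on the side information
$$w_i=\varepsilon_i\quad\text{(rows)},\qquad w_j=(\beta_{0,j},\gamma_{0,j},q_{1,0,j},\dots,q_{K,0,j})\quad\text{(columns)},$$
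so that it is deterministic. On each side, write $W$ for its limiting variable.

*Vectors.* Regard $\mathbb R^n$ and $\mathbb R^p$ as the row and column *sides* of $\mathbb R^n\oplus\mathbb R^p$, and put
$$A=\begin{pmatrix}0&\mathbf X\\\mathbf X^\top&0\end{pmatrix},\qquad\langle x,y\rangle=\frac{x^\top y}n,\qquad x\otimes y=\frac{xy^\top}n.$$
Write $x\approx y$ if $\langle x-y,x-y\rangle\to0$ almost surely. By (C1), multiplication by any matrix distributed as $A$ preserves $\approx$.

*Variables.* Let $Z_1,\dots,Z_\rho$ be independent $N(0,1)$ variables, independent of $W$, each assigned to one side. A *variable* on a given side is a Lipschitz function of that side's $W$ and $Z_r$'s. Put $\langle F,F'\rangle=\mathbb E[FF']$ on the row side and $\langle F,F'\rangle=\delta^{-1}\mathbb E[FF']$ on the column side. Variables on opposite sides are declared orthogonal.

*Samples.* Let $g_1,\dots,g_\rho$ be independent standard Gaussian vectors, with $g_r$ on the side of $Z_r$. The vector $[F]$ is obtained by substituting $w$ for $W$ and $g_r$ for $Z_r$, componentwise. The map $F\mapsto[F]$ is linear, and the law of large numbers (C3) gives
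$$\langle[F],[F']\rangle\to\langle F,F'\rangle\quad\text{almost surely}. \tag{B.1}$$
In particular, $[F]\approx[F']$ when $F=F'$ almost surely.

**Lemma 1.** *Let $V_1,\dots,V_\rho$ be orthonormal variables. Suppose that $V_r$ lies on the side opposite to $Z_r$ and involves only $W,Z_1,\dots,Z_{r-1}$. Define*
$$JF=\sum_r\langle V_r,F\rangle Z_r,\qquad J^*F=\sum_r\langle Z_r,F\rangle V_r.$$
*On an extension of the probability space, the independent standard Gaussian vectors $g_r$ can be chosen so that*
$$A[F]\approx[JF+J^*F]\quad\text{for every variable }F\in\operatorname{span}(V_1,\dots,V_\rho). \tag{B.2}$$

*Proof.* Let $v$ be a fixed vector on one side with $\langle v,v\rangle=1$. Put $P=I-v\otimes v$ and $g=Av$. Then
$$A=PAP+g\otimes v+v\otimes g,$$
and $g$ is standard Gaussian on the other side and independent of $PAP$. Indeed, after a rotation this separates one column or row of $\mathbf X$ from the rest. Replacing $g$ by an independent copy thus gives a matrix that is distributed as $A$ and independent of $g$.

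Repeat this operation, starting from $A_1=A$. At step $r$, let $v_r$ be $[V_r]$ scaled so that $\langle v_r,v_r\rangle=1$. If $[V_r]=0$, take a fixed unit vector on that side. With a fresh standard Gaussian vector $g_r'$ on the other side, put
$$P_r=I-v_r\otimes v_r,\qquad g_r=A_rv_r,\qquad A_{r+1}=P_rA_rP_r+g_r'\otimes v_r+v_r\otimes g_r'.$$
The vector $v_r$ depends only on $g_1,\dots,g_{r-1}$. Apply the first paragraph conditionally on these vectors. By induction, $g_1,\dots,g_r,A_{r+1}$ are independent, the $g$'s are standard Gaussian, and $A_{r+1}$ is distributed as $A$. Hence (B.1) applies and $v_r\approx[V_r]$. Since $P_rA_{r+1}P_r=P_rA_rP_r$, we also have
$$A_s=P_sA_{s+1}P_s+g_s\otimes v_s+v_s\otimes g_s. \tag{B.3}$$

Note that $\langle Z_i,V_r\rangle=0$ for $i\ge r$, because $V_r$ does not involve $Z_i$. We claim that, for $s\le r$,
$$A_sv_r\approx g_r+\sum_{s\le i<r}\langle Z_i,V_r\rangle v_i. \tag{B.4}$$
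For $s=r$, this is the definition of $g_r$. Suppose it holds for $s+1\le r$. By (B.1), $v_s$ is asymptotically orthogonal to $g_r$ and to $v_{s+1},\dots,v_r$. Thus $P_sA_{s+1}P_sv_r\approx A_{s+1}v_r$. The other two terms of (B.3) contribute
$$\langle v_s,v_r\rangle g_s+\langle g_s,v_r\rangle v_s\approx\langle Z_s,V_r\rangle v_s.$$
This proves (B.4) by downward induction. The case $s=1$ is (B.2) for $F=V_r$, and linearity gives the rest. ∎

### B.2 Proof of Theorem 1

Put $L=2K(t+1)$. List the inputs $q_{1,0},\dots,q_{K,0},m_{1,0},\dots,m_{K,0},q_{1,1},\dots$ as $x_1,\dots,x_L$. List the outputs $d_{1,0},\dots,d_{K,0},h_{1,1},\dots,h_{K,1},d_{1,1},\dots$ as $y_1,\dots,y_L$. The $K$ recursions become the single recursion
$$y_\ell=Ax_\ell-\hat c_{\ell-K}x_{\ell-K},\qquad x_{\ell+K}=\phi_\ell(y_\ell,w;a_\ell),\qquad\hat c_\ell=\frac1n\sum_i\partial_1\phi_\ell(y_{\ell,i},w_i;a_\ell). \tag{B.5}$$
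The sum runs over the side of $y_\ell$. Terms with a nonpositive index are zero.

**Step 1. The limit.** Start with $F_k=Q_{k,0}$ for $k\le K$, and process $\ell=1,\dots,L$ in order. If $F_\ell$ is not in the $L^2$-span of the $V_r$'s found so far, append its normalized Gram–Schmidt residual as the next $V_r$, and introduce a new $Z_r$ on the opposite side. In either case put
$$U_\ell=\sum_r\langle V_r,F_\ell\rangle Z_r,\qquad F_{\ell+K}=\phi_\ell(U_\ell,W;\bar a_\ell).$$
The resulting $V_r$'s satisfy the hypotheses of Lemma 1. Those appended later are orthogonal to $F_\ell$, so $U_\ell=JF_\ell$.

On each side, the $U_\ell$ are centered, jointly Gaussian and independent of $W$. Parseval's identity gives $\mathbb E[U_\ell U_{\ell'}]=\langle F_\ell,F_{\ell'}\rangle$, which is (3.4). Hence the $F_\ell$ realize the $Q$'s and $M$'s, and the $U_\ell$ realize the $D$'s and $H$'s.

**Step 2. The correction term.** Let $c_\ell=\mathbb E\,\partial_1\phi_\ell(U_\ell,W;\bar a_\ell)$, multiplied by $\delta^{-1}$ if $U_\ell$ is on the column side. If $Z_r$ is on the side of $U_\ell$, Stein's identity (C2), conditionally on $W$, gives
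$$\langle Z_r,F_{\ell+K}\rangle=c_\ell\,\mathbb E[Z_rU_\ell]=c_\ell\langle V_r,F_\ell\rangle.$$
For the other $r$, the first and last expressions both vanish. Thus $J^*F_{\ell+K}=c_\ell F_\ell$. Also $J^*F_k=0$ for $k\le K$, since these variables involve only $W$. Lemma 1 now yields
$$A[F_\ell]\approx[U_\ell]+c_{\ell-K}[F_{\ell-K}]. \tag{B.6}$$

**Step 3. The algorithm follows the limit.** We show by induction on $\ell$ that
$$x_\ell\approx[F_\ell],\qquad y_\ell\approx[U_\ell],\qquad\hat c_\ell x_\ell\approx c_\ell[F_\ell]. \tag{B.7}$$
The first relation is an equality for $\ell\le K$. For $\ell>K$, it follows from $y_{\ell-K}\approx[U_{\ell-K}]$ and the two Lipschitz bounds in (A3). The second follows by comparing (B.5) with (B.6).

For the third, suppose first that $F_\ell=0$ almost surely. Then both sides are $\approx0$, because $\hat c_\ell$ is bounded. Otherwise $U_\ell$ has a density and is independent of $W$, so the bounded function $\partial_1\phi_\ell$ is almost surely continuous at $(U_\ell,W,\bar a_\ell)$. By the second relation and (C3), the empirical law of $(y_{\ell,i},w_i,a_\ell)$ converges weakly to the law of that triple. Hence $\hat c_\ell\to c_\ell$, which completes the induction.

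By (B.7) and (C3), the joint empirical law of the outputs and side information on each side converges, with second moments, to that of the $U_\ell$'s and $W$. This proves the first two assertions for $\kappa=2$. Equation (3.5) follows from (B.7), (B.1) and (3.4).

If $\kappa>2$, then $\nu>\kappa$. Lemma 2 in Appendix C bounds the empirical moments of order $\nu$, so $\psi$ is uniformly integrable and the same limits hold. ∎

### B.3 Proof of Theorem 2

Only the case $\kappa=2$ of Theorem 1 is needed. By the definition of $h$,
$$\widetilde\beta_{1,t_1}-\widetilde\beta_{2,t_2}=(u_1-u_2)\gamma_0-(h_{1,t_1+1}-h_{2,t_2+1}).$$
By (3.4), $H_{1,t_1+1}-H_{2,t_2+1}$ is $N(0,\Delta\Sigma\Delta^\top)$, and it is independent of $\Gamma_0$. By (3.5), $\widehat\Sigma\to\Sigma$ almost surely. Theorem 1 and Slutsky's lemma give the stated limit of the empirical law, with either normalization.

The variable $\mu\Gamma_0+Z$ has no atoms, so the rejection frequency converges to $P\{|\mu\Gamma_0+Z|>\Phi^{-1}(1-\alpha/2)\}$. Conditioning on $\Gamma_0$ gives (4.1).

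For the size, put $\pi_0=P(\Gamma_0=0)$ and $c=\Phi^{-1}(1-\alpha/2)$. The sets $\{\gamma=0,|T|\ge c\}$ and $\{\gamma=0,|T|\le c\}$ are closed. By the portmanteau theorem, the frequencies of rejected and accepted null indices have upper limits at most $\alpha\pi_0$ and $(1-\alpha)\pi_0$. Their sum tends to $\pi_0$, so each converges to its bound. ∎

### B.4 Proof of Proposition 1

Carry out Step 1 on the list $\Gamma_0,Q_{1,0},Q_{2,0},M_{1,0},M_{2,0},\dots$, using (5.2). Thus $S=J\Gamma_0$, $D_{k,t}=JQ_{k,t}$ and $H_{k,t+1}=JM_{k,t}$.

Row variables are now also allowed the argument $\varepsilon Z_1$. To justify this, note that (A2) gives $\max_i\varepsilon_i^2=O(n^{2/\nu})$ with $\nu>2$. By (C4), any fixed deviation of $n^{-1}\sum_i\varepsilon_i^2(g_{1,i}^2-1)$ from zero has probability at most $2\exp(-cn^{1-2/\nu})$. This is summable, so the second moment of the new argument converges almost surely. Hence (C3), (B.1) and the proof of Lemma 1 remain valid.

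The first resampling step gives $\mathbf X\gamma_0=\langle\gamma_0,\gamma_0\rangle^{1/2}g_1$, while $S=\langle\Gamma_0,\Gamma_0\rangle^{1/2}Z_1$. Therefore $\mathbf Y-\mathbf X\beta_0\approx[\varepsilon(1+S)]$. We have $J^*Q_{k,0}=0$, and Stein's identity, conditionally on $W$, gives
$$J^*M_{k,t}=\mathbb E[G_k'(R_{k,t})]\,Q_{k,t}-\bar u_{k,t}\Gamma_0,\qquad
J^*Q_{k,t+1}=\delta^{-1}P(|\widetilde B_{k,t}|>\theta_{k,t})\,G_k(R_{k,t}). \tag{B.8}$$

We show by induction that $\widehat\beta_{k,t}-\beta_0\approx[Q_{k,t}]$ and $z_{k,t}\approx[R_{k,t}]$. For $t=0$, this follows from (B.2). Suppose it holds at $t$. Given $\varepsilon$, the variable $R_{k,t}$ either has a density or equals $\varepsilon$, so it has no atom at $u_k$. The equation defining $b_{k,t}$ therefore passes to the limit and gives $\mathbb EG_k'(R_{k,t})=1$. Since $m_{k,t}\approx[M_{k,t}]$, equations (B.2) and (B.8) give
$$\widetilde\beta_{k,t}\approx[B_0+Q_{k,t}]-\mathbf X^\top[M_{k,t}]\approx[\widetilde B_{k,t}].$$
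Hence $\widehat\beta_{k,t+1}-\beta_0\approx[Q_{k,t+1}]$.

As $M_{k,t}\ne0$ almost surely, $H_{k,t+1}$ has a density. It follows that $n^{-1}\|\widehat\beta_{k,t+1}\|_0\to\delta^{-1}P(|\widetilde B_{k,t}|>\theta_{k,t})$. The correction in (3.1) then cancels $[J^*Q_{k,t+1}]$, leaving $z_{k,t+1}\approx[R_{k,t+1}]$.

This completes the induction and also shows that $\widehat\Sigma\to\Sigma$. The argument of Section B.3 now applies to $\widetilde B_{1,t_1}-\widetilde B_{2,t_2}$. ∎

## C. Auxiliary facts and lemmas

**(C1) Operator norm** (Davidson and Szarek, 2001). For $x>0$,
$$P(\|\mathbf X\|_{\rm op}>1+\sqrt{p/n}+x)\le e^{-nx^2/2}.$$
By Borel–Cantelli, almost surely $\|\mathbf X\|_{\rm op}\le C_0:=2+\delta^{-1/2}$ for all large $p$.

**(C2) Stein's identity** (Stein, 1981). If $(Z,U)$ is centered Gaussian and $\phi$ is Lipschitz, then $\mathbb E[Z\phi(U)]=\mathbb E[ZU]\,\mathbb E\phi'(U)$. When $U=0$, both sides vanish for any finite value of $\phi'(0)$.

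**(C3) Law of large numbers.** Suppose the empirical law of deterministic points $(w_i)_{i\le N}$, with $N=n$ or $p$, converges weakly with second moments to that of $W$. Let $\zeta_1,\dots,\zeta_N$ be i.i.d. standard Gaussian vectors of fixed dimension. Then almost surely the empirical law of $(w_i,\zeta_i)$ converges in the same sense to that of $(W,Z)$, where $Z$ is standard Gaussian and independent of $W$.

To see this, take $\psi$ bounded and continuous. By Hoeffding's inequality and Borel–Cantelli, $N^{-1}\sum_i\psi(w_i,\zeta_i)$ differs from its mean by $o(1)$ almost surely. The mean converges because $w\mapsto\mathbb E\psi(w,Z)$ is bounded and continuous. A countable convergence-determining family gives weak convergence, and (C4) gives the second moments.

Convergence in this sense implies convergence of averages of all continuous functions of at most quadratic growth (Villani, 2009, Chapter 6). It is unaffected by perturbations that are $\approx0$, as one sees from Lipschitz test functions and the triangle inequality.

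**(C4) Gaussian tail bounds** (Boucheron et al., 2013). Let $g$ be a standard Gaussian vector. For deterministic weights $a_i\ge0$ and a $\Lambda$-Lipschitz function $f$,
$$P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>x\Big)\le2e^{-c\min(x^2/\|a\|_2^2,\ x/\|a\|_\infty)},\qquad
P(|f(g)-\mathbb Ef(g)|>x)\le2e^{-x^2/(2\Lambda^2)},$$
where $c>0$ is universal.

The last lemma is needed only for test functions of more than quadratic growth in Theorem 1.

**Lemma 2.** *Under (A1)–(A3), every output $y$ of (B.5) satisfies $\limsup n^{-1}\sum_i|y_i|^\nu<\infty$ almost surely.*

*Proof.* Almost surely, the scalars $(\hat c_\ell,a_\ell)_{\ell\le L}$ eventually lie in a fixed compact set $\Pi$ on which the bounds of (A3) hold. Freeze them at a deterministic value $\pi\in\Pi$. Also replace $\mathbf X$ by its Frobenius projection onto the convex set $\{\|\cdot\|_{\rm op}\le C_0\}$. This projection is 1-Lipschitz and commutes with permutations of rows and of columns. By (C1), it eventually leaves $\mathbf X$ unchanged.

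Write $y=y(\mathbf X,w,\pi)$ for the resulting output. Induction in (B.5) gives $\|y\|_2\le C\sqrt n$ and, for every rearrangement $w'$ of $w$ within the two sides,
$$\|y(\mathbf X,w,\pi)-y(\mathbf X',w',\pi')\|_2\le C\big(\sqrt n\|\mathbf X-\mathbf X'\|_F+\|w-w'\|_2+\sqrt n\|\pi-\pi'\|\big). \tag{C.1}$$
In particular, $y$ is a $C$-Lipschitz function of the standard Gaussian array $\sqrt n\,\mathbf X$. By (C4), $\mathbb E|y_i-\mathbb Ey_i|^\nu\le C$.

Take indices $i,j$ on the side of $y$. Exchanging $w_i$ with $w_j$, together with the corresponding rows or columns of $\mathbf X$, exchanges $y_i$ with $y_j$. The law of $\mathbf X$ is unchanged, so (C.1) gives $|\mathbb Ey_i-\mathbb Ey_j|\le C\|w_i-w_j\|$. Averaging over $j$ and using $\|y\|_2\le C\sqrt n$ yields $|\mathbb Ey_i|\le C(1+\|w_i\|)$. The $\nu$th empirical moments of $w$ are bounded, so $\mathbb E\|y\|_\nu\le Cn^{1/\nu}$.

Since $\|\cdot\|_\nu\le\|\cdot\|_2$, a second use of (C4) gives
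$$P\big(\|y\|_\nu>(C+1)n^{1/\nu}\big)\le2e^{-cn^{2/\nu}},$$
uniformly in $\pi$. This remains summable after a union bound over an $n^{-1/2}$-net of $\Pi$ of polynomial size. By (C.1), moving $\pi$ to the nearest net point changes $\|y\|_\nu$ by $O(1)$. Borel–Cantelli gives $\sup_{\pi\in\Pi}\|y\|_\nu=O(n^{1/\nu})$ almost surely, which covers the actual scalars. ∎

## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57, 764–785.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 9, 33–79.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 333–366.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

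Chen, Y., Shen, Y. and Xu, X. (2026). Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Fan, Z. (2022). Approximate message passing algorithms for rotationally invariant matrices. *Ann. Statist.*, 50, 197–224.

Feng, O. Y., Venkataramanan, R., Rush, C. and Samworth, R. J. (2022). A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.*, 15, 335–536.

Javanmard, A. and Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2, 115–144.

Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

Lu, Y. M. (2021). Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.

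Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.

Reeves, G. (2025). Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135–1151.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Yang, G. (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.

Yang, G. and Littwin, E. (2023). Tensor programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814.

Zhou, J., Venkataramanan, R. and Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.

Zhou, J. and Zou, H. (2023). High-dimensional Newey–Powell test via approximate message passing. arXiv:2311.05056.
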